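# A Short Proof of the Discovery Lower Bound for Noisy Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding an approximate equilibrium of a $k\times k$ zero-sum game from Gaussian payoff queries can take $\Omega(k\log\log k)$ observations, although $O(k)$ suffice to check a candidate. The existing proof of this theorem and its rectangular form uses three families of games, two of them built from random codes. We prove the whole theorem with one explicit block construction and one summed likelihood-ratio inequality. Instead of making an equilibrium identify a hidden set of rows, we only make it select half of the rows without missing a hidden one. We also give a short proof that fixed-rank games have linear query complexity, and we show that $k\log\log k$ is the exact unrestricted rate at fixed accuracy and confidence.

## 1 Introduction

In a zero-sum game with noisy payoff access, a learner picks one matrix entry at a time and sees its value plus noise. The learner may be asked to test a given pair of strategies, which is *verification*, or to produce an approximate equilibrium, which is *discovery*. The main theorem of Anonymous (2026, Theorem 3.1) is a lower bound for discovery in terms of the dimensions, accuracy, and confidence. It separates the two tasks by a factor of $\log\log k$.

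That proof hides a set of rows and forces every approximate equilibrium to encode the set exactly. The columns must then be able to describe most small subsets of the rows. This calls for a random code, concentration estimates, and a counting argument to discard the subsets on which the code fails. Fixed and fine accuracy use different codes, and a third family covers the remaining parameters. *Does the lower bound need the equilibrium to identify the hidden set?*

It does not. We divide the rows into $s$ blocks and raise the payoffs of at most one row in each. An equilibrium must indicate which half of a block contains its raised row. The columns therefore need to express only $s$ signs, and the vertices of a cube or a cross-polytope do this explicitly.

**Main contributions.**

- **A short proof of the full lower bound.** Theorem 3.1 contains both parts of the original theorem and is slightly stronger. Its proof consists of Lemma 2.1 and Section 3. It uses no random code, concentration inequality, or minimax theorem.
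- **A short proof of the fixed-rank law.** Theorem 4.1 recovers the companion result of Anonymous (2026, Theorem 4.1) by a packing argument. The accuracy exponent at rank $r$ drops from $4r+6$ to $r+3$.
- **Sharpness of the construction.** Theorem 5.1 gives an $O(k\log\log k)$ upper bound at fixed accuracy and confidence, so no other family of games can give a larger rate in that regime.

## 2 Problem Setup and Sampling Tools

### 2.1 Queries and Equilibria

The unknown game is $A\in[-1,1]^{n\times m}$, and the row player maximizes. A query to $(i,j)$ returns $A_{ij}$ plus independent $\mathcal N(0,1)$ noise. Mixed strategies $(x,y)$ are *$\varepsilon$-Nash* if both regrets

$$\max_i(Ay)_i-x^\top Ay,\qquad x^\top Ay-\min_j(x^\top A)_j$$

are at most $\varepsilon$. The regrets are nonnegative, and their sum is called the *gap*.

A possibly randomized policy is *$(\varepsilon,\delta)$-correct* on $A$ if it stops after an almost surely finite number $\tau$ of queries and returns an $\varepsilon$-Nash pair with probability at least $1-\delta$. Let $\mathcal M_{n,m}(\varepsilon,\delta)$ be the infimum of $\sup_A\mathbb E_A\tau$ over policies correct on every $A$. Replacing $A$ by $-A^\top$ exchanges the players, so $\mathcal M_{n,m}=\mathcal M_{m,n}$.

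Throughout, $0<\varepsilon\le1/8$, $0<\delta\le1/4$, and $(n,m)\ne(1,1)$.

### 2.2 Change of Measure

The lower bound needs one standard inequality, a linear form of the usual bandit change of measure (Kaufmann et al., 2016).

**Lemma 2.1 (Raising one row).** *Let $B$ be obtained from $A$ by adding $h$ to every entry of row $i$, and let $N_i$ count the queries to that row. Suppose a policy stops almost surely on both games and $\mathbb E_A\tau<\infty$. For every event $E$ determined by its output and every $\lambda>0$,*

$$\frac{h^2}{2}\,\mathbb E_AN_i\ \ge\ \lambda\,\mathbb P_A(E)-(e^\lambda-1)\,\mathbb P_B(E).$$

*Proof.* Let $Z=\log(d\mathbb P_A/d\mathbb P_B)$ on the stopped transcript. Under $A$, a query to row $i$ with noise $\xi$ adds $h^2/2-h\xi$ to $Z$, and other queries add nothing. Optional stopping gives $\mathbb E_AZ=\frac{h^2}{2}\mathbb E_AN_i$. Since $t\le e^t-1$,

$$\mathbb E_A[\lambda\mathbf 1_E-Z]\le\mathbb E_Ae^{\lambda\mathbf 1_E-Z}-1=\mathbb E_Be^{\lambda\mathbf 1_E}-1=(e^\lambda-1)\mathbb P_B(E).\qquad\square$$

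### 2.3 Best Responses and Verification

The upper bounds use the following known fact (Even-Dar et al., 2006), which is proved in Appendix A.

**Lemma 2.2 (Best-response search).** *Given $y$ and $\eta,\alpha\in(0,1/2]$, a deterministic budget of $O(n\eta^{-2}\log(1/\alpha))$ queries finds, with probability at least $1-\alpha$, a row whose payoff against $y$ is within $\eta$ of the best. The symmetric statement holds for columns.*

To verify a candidate, find both responses with $\eta=\varepsilon/8$ and estimate their payoffs to within $\eta$. When these four steps succeed, the difference of the estimates lies between $\mathrm{gap}-\varepsilon/2$ and $\mathrm{gap}+\varepsilon/4$. Accept if it is at most $\varepsilon/2$. With $O((n+m)\varepsilon^{-2}\log(1/\delta))$ queries and error probability at most $\delta$, this accepts a pair of gap at most $\varepsilon/4$ and rejects a pair that is not $\varepsilon$-Nash.

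## 3 Unrestricted Games: One Sign per Block

**Theorem 3.1 (Discovery lower bound).** *With $k=\min\{n,m\}$ and $c=10^{-6}$,*

$$\mathcal M_{n,m}(\varepsilon,\delta)\ \ge\ \frac{c\,(n+m)}{\varepsilon^2}\left[\log\frac1\delta+\log\log(ek)+\log\big(e+\min\{k,\varepsilon^{-1}\}\big)\right].\tag{1}$$

The two parts of Theorem 3.1 of Anonymous (2026) state, for a universal $c>0$, that

$$\mathcal M_{k,k}\ge\frac{ck}{\varepsilon^2}\Big[\log\log(ek)+\log\frac1\delta\Big]\qquad(k\ge2,\ \varepsilon\le1/16),$$

$$\mathcal M_{n,m}\ge\frac c{\varepsilon^2}\Big[(n+m-2)\log\frac1\delta+n\log(e+u_{n|m})+m\log(e+u_{m|n})\Big],$$

where $u_{n|m}=\min\{n,\varepsilon^{-1},m/\log(en)\}$ and $u_{m|n}$ is defined symmetrically. Both follow from (1), because $u_{n|m}$ and $u_{m|n}$ are at most $\min\{k,\varepsilon^{-1}\}$. Together with Section 2.3, the first gives the separation between discovery and verification.

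We obtain (1) by choosing the number of blocks in the next proposition.

**Proposition 3.2 (Cost of $s$ blocks).** *Let $1\le s\le n/2$ be an integer satisfying one of the following:*

$$\text{(a) } s=1;\qquad\text{(b) } 2^s\le m;\qquad\text{(c) } 2s\le m\ \text{ and }\ 6s\varepsilon\le1.$$

*Then $\mathcal M_{n,m}(\varepsilon,\delta)\ge n\log(s/\delta)/(69120\,\varepsilon^2)$.*

*Proof.* Put $w=\lfloor n/(2s)\rfloor$, so that $ws\ge n/4$. Form $s$ disjoint blocks of $2w$ rows, and split block $b$ into halves $H_{b,+}$ and $H_{b,-}$ of size $w$. A *label* is a set $U$ obtained by choosing at most one row from each block.

Define an $s\times m$ matrix $G$ as follows.

- In case (a), let $G=0$.
- In case (b), take the $2^s$ points of $\{\pm3\varepsilon\}^s$ as columns.
- In case (c), take the $2s$ points $\pm3s\varepsilon\,e_b$ as columns.

Any remaining columns are zero. For each label $U$, let

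$$A^U_{ij}=\sigma G_{bj}-3\varepsilon+6\varepsilon\,\mathbf 1\{i\in U\}\qquad(i\in H_{b,\sigma}),$$

and give rows outside the blocks the constant payoff $-3\varepsilon$. All entries have magnitude at most $1/2+3/8<1$.

**Step 1: a valid output selects the halves that meet $U$.** We turn any output $(x,y)$ into a set $D$ consisting of one half of each block. The rule does not depend on $U$, and it satisfies

$$(x,y)\text{ is $\varepsilon$-Nash for }A^U\quad\Longrightarrow\quad U\subseteq D.\tag{2}$$

In case (a), let $D$ be the half with more $x$-mass, breaking ties in a fixed way. If $U=\{i\}$, the row regret is $6\varepsilon(1-x_i)$. A valid output therefore has $x_i\ge5/6$, which gives (2).

In cases (b) and (c), select $H_{b,+}$ if $(Gy)_b<0$ and $H_{b,-}$ otherwise. Every point of $\{\pm3\varepsilon\}^s$ is a column of $G$ in case (b), and an average of $s$ columns in case (c). Hence some strategy $y^*$ has $Gy^*\in\{\pm3\varepsilon\}^s$, with $\sigma(Gy^*)_b=-3\varepsilon$ whenever $U$ meets $H_{b,\sigma}$. Every coordinate of $A^Uy^*$ is then nonpositive. If $(x,y)$ is $\varepsilon$-Nash and $i\in U\cap H_{b,\sigma}$, the two regret bounds give

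$$\sigma(Gy)_b+3\varepsilon=(A^Uy)_i\le x^\top A^Uy+\varepsilon\le x^\top A^Uy^*+2\varepsilon\le2\varepsilon.$$

Thus $\sigma(Gy)_b<0$, so $H_{b,\sigma}$ is selected. This proves (2).

**Step 2: selecting those halves is expensive.** Fix a correct policy with worst-case expected cost $M<\infty$. Write $\mathbb P_U$ and $\mathbb E_U$ for its law and expectation on $A^U$.

Draw a random label by treating the blocks independently: leave a block empty with probability $1/9$, and otherwise choose one of its $2w$ rows uniformly. Call this distribution $\mu$. Consider all pairs $(U,i)$ in which row $i$ lies in a block left empty by $U$. For such a pair, put $S=U\cup\{i\}$. Then $\mu(U)=\frac w4\mu(S)$. Define the event

$$E_{U,i}=\{U\subseteq D,\ i\notin D\}=\big\{S\setminus D=\{i\}\big\}.$$

Summing over these pairs gives three bounds:

$$\sum\mu(U)\,\mathbb E_UN_i\le M,\qquad
\sum\mu(U)\,\mathbb P_U(E_{U,i})\ge\frac{ws}{12},\qquad
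\sum\mu(U)\,\mathbb P_S(E_{U,i})\le\frac{w\delta}{4}.\tag{3}$$

The first holds because $\sum_iN_i\le\tau$. For the second, $\mathbb P_U(U\subseteq D)\ge3/4$ for every $U$ by (2), each empty block has exactly $w$ rows outside $D$, and the mean number of empty blocks is $s/9$. The third sum equals

$$\frac w4\sum_S\mu(S)\sum_{i\in S}\mathbb P_S\big(S\setminus D=\{i\}\big).$$

For fixed $S$, these events are disjoint, and each implies an invalid output by (2). The inner sum is therefore at most $\delta$.

Apply Lemma 2.1 to $A^U$, $A^S$, and $E_{U,i}$, with $h=6\varepsilon$. Multiply by $\mu(U)$ and sum. By (3) and $e^\lambda-1\le\lambda e^\lambda$,

$$18\varepsilon^2M\ \ge\ \frac{\lambda ws}{4}\left(\frac13-e^\lambda\frac\delta s\right).$$

Take $\lambda=\frac18\log(s/\delta)$. Then $e^\lambda\delta/s=(\delta/s)^{7/8}\le4^{-7/8}<3/10$. Since $ws\ge n/4$, we obtain $18\varepsilon^2M\ge n\log(s/\delta)/3840$. $\square$

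*Proof of Theorem 3.1.* By symmetry, assume $n\ge m=k$, so $n\ge2$. Put $u=\min\{k,\varepsilon^{-1}\}$ and

$$s=\max\{1,\ \lfloor\log_2k\rfloor,\ \lfloor u/6\rfloor\}.$$

All three candidates are at most $n/2$, and they satisfy (a), (b), and (c), respectively. Thus Proposition 3.2 applies. Because $s/\delta\ge4s$,

$$1/\delta\le s/\delta,\qquad\log(ek)\le s+2\le s/\delta,\qquad e+u\le15s\le(s/\delta)^2.$$

The bracket in (1) is therefore at most $4\log(s/\delta)$. Finally, $n\ge(n+m)/2$ and $8\cdot69120<10^6$. $\square$

**Remark 3.3 (Why no code is needed).** The matrix $G$ does not grow with the block size, since it never has to distinguish two rows in the same half. The learner still pays for individual rows. When a block is empty, it must discard a half, and any row of that half might have been raised. Dispensing with the code also removes the divisor $\log(en)$ from $u_{n|m}$. For $n=2^m$, $\varepsilon=1/m$, and fixed $\delta$, this improves the earlier rectangular bound by a factor of order $\log m$.

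## 4 Low-Rank Games: Packing the Responses

**Theorem 4.1 (Fixed-rank law).** *For fixed $r\ge1$ and $\varepsilon$, the minimax expected cost on games of rank at most $r$ is $\Theta_{r,\varepsilon}((n+m)\log(1/\delta))$. A policy given only $n,m,r,\varepsilon,\delta$ attains it with a deterministic cap of $C_r(n+m)\varepsilon^{-(r+3)}\log(1/\delta)$ queries.*

**Remark 4.2 (Why few responses suffice).** The policy repeatedly solves a subgame and adds an approximate best response for each player. It continues only if one of these responses is far from all earlier ones. A bounded set in dimension $r$ contains only $O(1/\varepsilon)^r$ points that are pairwise $\Omega(\varepsilon)$ apart. Rank enters through this count alone, so the policy never selects a pivot or estimates an inverse. Appendix B has the proof.

## 5 Fixed Accuracy: A Matching Upper Bound

Anonymous (2026) leaves the balanced rate between $k\log\log k$ and $k\log k$. The lower end is correct.

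**Theorem 5.1 (Exact balanced rate).** *For fixed $\varepsilon$ and $\delta$, $\mathcal M_{k,k}(\varepsilon,\delta)=\Theta_{\varepsilon,\delta}(k\log\log k)$ as $k\to\infty$.*

**Remark 5.2 (Why the second logarithm appears).** A strategy that does well against a random set of about $k/\log k$ rows does badly against only polylogarithmically many rows. Catching all of them takes $O(\log\log k)$ samples per row. Appendix C shows that a constant number of such corrections suffices.

## 6 Related Work

**Lower bounds for games.** The closest work is Anonymous (2026), whose Appendices G to J contain the only earlier proof of the discovery theorem that we know. We keep three of its ideas: rows with opposite known scores, perturbations of whole rows, and an error budget shared among the one-element deletions of a label. The block construction and the containment (2), which replaces exact recovery, are the new steps. Abe et al. (2026) prove a cumulative duality-gap lower bound of order $\min\{T/k,\sqrt{kT\log k}\}$ over $T$ rounds. Its logarithmic term applies when the average gap is $O(1/k)$. Tsuchiya (2026) proves an $\Omega(\log k)$ bound at fixed accuracy for deterministic algorithms with exact matrix-vector queries, which is a different model.

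**Pure exploration.** The case $s=1$ is a version of the best-arm bound of Mannor & Tsitsiklis (2004). Costs of order $n\log(s/\delta)$ appear in subset selection (Kalyanakrishnan et al., 2012) and adaptive support recovery (Castro, 2014). Davenport & Arias-Castro (2012) bound the cost of locating one spike by asking only which half contains it. Step 2 also resembles strong direct-sum theorems, in which solving $s$ instances together forces error about $\delta/s$ on each (Blais & Brody, 2019).

**Growing subgames.** The policy of Section 4 is the double oracle algorithm of McMahan et al. (2003) with estimated payoffs. Our packing count is a quantitative form of the compactness argument of Adam et al. (2021). Assos et al. (2023) bound the number of approximate best responses used by a related algorithm. Section 5 combines constraint sampling (Clarkson, 1995) with sparse strategies (Althöfer, 1994; Lipton & Young, 1994). Objois & Vladu (2025) also generate sequences of solutions that violate each constraint only rarely.

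## 7 Conclusion

The discovery lower bound needs only one sign per block from the returned equilibrium. With this weaker requirement, the hard games are explicit and the information argument reduces to the three sums in (3). The bound is tight at fixed accuracy and confidence. We do not know whether (1) is tight jointly in all parameters. We have not revisited the sharper rank-one and rank-two bounds of Anonymous (2026), or its adaptation to unknown rank.

## References

K. Abe, K. Ariu, and P.-A. Wang. Thompson sampling for learning in zero-sum games. arXiv:2610.18899, 2026.

L. Adam, R. Horčík, T. Kasl, and T. Kroupa. Double oracle algorithm for computing equilibria in continuous games. *AAAI*, 2021.

I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199, 1994.

Anonymous. From verification to discovery: The query complexity of equilibrium certification. Submission to ICLR 2027, 2026.

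A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson. Online learning and solving infinite games with an ERM oracle. *COLT*, 2023.

E. Blais and J. Brody. Optimal separation and strong direct sum for randomized query complexity. *CCC*, 2019.

R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 20(4), 2014.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

M. A. Davenport and E. Arias-Castro. Compressive binary search. *ISIT*, 2012.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

M. Falahatgar, A. Orlitsky, V. Pichapati, and A. T. Suresh. Maximum selection and ranking under noisy comparisons. *ICML*, 2017.

S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. *ICML*, 2012.

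E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.

H. B. McMahan, G. J. Gordon, and A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

É. Objois and A. Vladu. Adaptive sparsification for linear programming. arXiv:2510.08348, 2025.

T. Tsuchiya. Minimax optimal regret in matrix games. arXiv:2611.31149, 2026.

## A Best-Response Search

None of the appendices is used in the proof of Theorem 3.1.

*Proof of Lemma 2.2.* Drawing $j\sim y$ and querying $(i,j)$ gives a sample with mean $(Ay)_i$ and subgaussian variance proxy $2$. The mean of $O(a^{-2}\log(2/p))$ such samples is therefore within $a$ of $(Ay)_i$, except with probability $p$.

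Run a knockout tournament, as in Falahatgar et al. (2017). In round $t\ge1$, estimate each surviving row afresh with $a_t=(\eta/6)(3/4)^t$ and $p_t=\alpha2^{-t-1}$. Pair the rows and keep the larger estimate from each pair, along with any unpaired row. Stop when one row remains.

If the best survivor and its opponent are estimated accurately, the best surviving payoff falls by at most $2a_t$. The total loss is thus at most $\sum_t2a_t=\eta$, except with probability $\sum_t2p_t=\alpha$. Round $t$ has at most $4n2^{-t}$ rows, so the cost is

$$O\Big(n\eta^{-2}\sum_{t\ge1}(8/9)^t\big(t+\log(1/\alpha)\big)\Big)=O\big(n\eta^{-2}\log(1/\alpha)\big).\qquad\square$$

## B Proof of the Fixed-Rank Law

**Lower bound.** Assume $n\ge m$, since passing to $-A^\top$ preserves rank. The proof of Proposition 3.2 uses correctness and cost only on the games $A^U$. In case (a), these have rank one. This gives $\Omega((n+m)\varepsilon^{-2}\log(1/\delta))$.

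**Policy.** Put $\eta=\varepsilon/10$ and $K=\lfloor(1+2/\eta)^r\rfloor$. Start with row and column sets $I=J=\{1\}$. Whenever a cell first belongs to $I\times J$, estimate it to within $\eta$ from fresh samples and store the result in $\widehat A$. Repeat the following at most $2K$ times.

1. Compute a saddle point $(x,y)$ of $\widehat A$ on $I\times J$.
2. Use Lemma 2.2 to find $\eta$-best responses $i$ to $y$ and $j$ to $x$. Add them to $I$ and $J$.
3. If $(\widehat Ay)_i-(x^\top\widehat A)_j\le6\eta$, return $(x,y)$.

If no iteration returns, output an arbitrary pair. There are at most $4K$ searches and $9K^2$ estimated cells. Give each failure probability $\delta/(13K^2)$. All then succeed with probability at least $1-\delta$, and we work on this event.

**Correctness.** A pair returned in step 3 has gap at most $6\eta+2\eta+2\eta=\varepsilon$, allowing for two estimation errors and two search errors.

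Call a response *new* if its row or column of $A$ is at $\ell_\infty$ distance greater than $\eta$ from all those previously selected for that player. If $i$ is not new, some earlier $i'\in I$ satisfies

$$(\widehat Ay)_i\le(\widehat Ay)_{i'}+3\eta\le x^\top\widehat Ay+3\eta.$$

Likewise, if $j$ is not new, then $(x^\top\widehat A)_j\ge x^\top\widehat Ay-3\eta$. An iteration with no new response therefore returns.

Row 1 and the new rows lie in the $\ell_\infty$ unit ball of the row space, which has dimension at most $r$. Within that space, the balls of radius $\eta/2$ around them are disjoint and lie in the ball of radius $1+\eta/2$. Comparing volumes shows that there are at most $K$ such rows. The same holds for columns. Hence at most $2K-2$ iterations fail to return.

**Cost.** On every run, the policy makes at most $4K$ searches and estimates at most $(2K+1)m$ cells. Its cost is $O(K(n+m)\varepsilon^{-2}\log(K/\delta))$. Since $K\le(21/\varepsilon)^r$, this is at most $C_r(n+m)\varepsilon^{-(r+3)}\log(1/\delta)$. $\square$

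## C Proof of the Exact Balanced Rate

Theorem 3.1 gives the lower bound. For the upper bound, put $\ell=\log k$ and $k'=\lceil k/\ell\rceil$. Call a size $(a,b)\in\{k',k\}^2$ *easy* if the following holds for all fixed $\eta,\beta\in(0,1)$ and large $k$. Games with at most $a$ rows and $b$ columns can be solved to gap $\eta$, with probability at least $1-\beta$, using $O(k\log\ell)$ queries. Constants in this appendix may depend on $\eta$ and $\beta$. We must show that $(k,k)$ is easy.

### C.1 The size $(k',k')$ is easy

We use Theorem 1 of Neu (2015). With $d\ge2$ actions, $N$ rounds, and adaptively chosen losses in $[0,1]$, the bandit algorithm EXP3-IX has regret $O_\beta(\sqrt{dN\log d})$ against the best fixed action with probability at least $1-\beta$.

Clip observations at a constant level large enough to move each mean by at most $\eta/4$. Let both players run EXP3-IX on the rescaled observations. For the analysis, draw a whole clipped noisy matrix $X_t$ in round $t$, of which only the played entry $(i_t,j_t)$ is observed. The two regrets sum to

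$$\max_i\sum_tX_t(i,j_t)-\min_j\sum_tX_t(i_t,j).$$

Apply Azuma's inequality to each of these at most $2k'$ sums. With probability at least $1-\beta$, the empirical action frequencies have gap at most $\eta/2+O(\sqrt{k'\log k'/N})$. Thus $N=O(k'\log k')=O(k)$ queries suffice.

### C.2 If $(k',b)$ is easy, then so is $(k,b)$

Let $A$ have $n$ rows, where $k'<n\le k$. Put $T=\lceil1/\eta\rceil$, $q=\lfloor k'/T\rfloor$, and $K=\lceil\ell^4\rceil$. Form $R_1$ by drawing $q$ rows independently and uniformly. For $t=1,\dots,T$, do the following.

1. Solve the game on the rows $R_t$ and all columns to gap $\eta$, with failure probability $\beta/(2T)$. Call the result $(x_t,y_t)$.
2. Estimate each $(Ay_t)_i$ to within $\eta$, with failure probability $\ell^{-5}$ per row, using fresh samples.
3. Obtain $R_{t+1}$ from $R_t$ by adding the $q$ rows with the largest estimates.

Return $x_T$ and $\bar y=T^{-1}\sum_ty_t$. Every subgame solved has at most $Tq\le k'$ rows, and step 2 takes $O(\log\ell)$ samples per row. The total cost is $O(k\log\ell)$.

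**Few rows beat the initial sample.** Let $d=\lceil2\eta^{-2}\log(4k)\rceil$. By Hoeffding's inequality applied to $d$ draws from $y$, every strategy $y$ has an approximant $y'$ that is an average of $d$ pure strategies and satisfies $\|A(y-y')\|_\infty\le\eta$. There are at most $k^d$ such averages. For each, fix a set of $K$ rows with the highest payoffs against it. The probability that $R_1$ misses one of these sets is at most

$$k^de^{-qK/k}=\exp\big(O(\ell^2)-\Omega(\ell^3)\big)=o(1).$$

Outside this event, for every $y$, at most $K$ rows have payoff above $\max_{i\in R_1}(Ay)_i+2\eta$.

**Each row is exceptional at most once.** Let $f_t=\max_{i\in R_t}(Ay_t)_i$, and let $W_t$ be the set of rows with payoff above $f_t+2\eta$. This set has at most $K$ rows and is fixed before step 2. With probability $1-o(1)$, all its rows are estimated accurately, by a union bound, and at most $k/\ell^2$ rows in total are estimated inaccurately, by Markov's inequality.

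On this event, at most $K+k/\ell^2\le q$ estimates exceed $f_t+3\eta$, so all the corresponding rows enter $R_{t+1}$. They include every row with $(Ay_t)_i>f_t+4\eta$. Once a row has entered, its payoff in each later round $t'$ is at most $f_{t'}$. Hence each row exceeds $f_t+4\eta$ in at most one round.

**The average is accurate.** For large $k$, the preceding events hold in all rounds, and all subgame solutions succeed, with probability at least $1-\beta$. Let $V_t$ be the value of the game on $R_t$. Adding rows cannot lower the value, so $f_t\le V_t+\eta\le V_T+\eta$. In a row's exceptional round, its payoff is at most $1\le V_T+2$. Therefore

$$\max_i(A\bar y)_i\le V_T+5\eta+\frac2T,\qquad\min_j(x_T^\top A)_j\ge V_T-\eta.$$

The gap is at most $8\eta$. Since $\eta$ was arbitrary, $(k,b)$ is easy.

### C.3 Completing the proof

By C.1 and C.2, the size $(k,k')$ is easy. Exchanging the players shows that $(k',k)$ is easy. A second application of C.2 shows that $(k,k)$ is easy. $\square$
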